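\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\UCb}{\mathrm{UC}_{\rm b}}
\newcommand{\Cb}{\mathrm{C}_{\rm b}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title[Monotone Semigroups with the Laplacian as Pointwise Generator]{Monotone Semigroups with the Laplacian as Pointwise Generator: A Sharp Threshold for the Viscosity Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

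\begin{abstract}
In this work, we determine, for the heat equation, which moduli of continuity can replace $K$-convexity in the existence theorem for viscosity solutions by Fuchs and Nendel. We consider strongly continuous monotone semigroups on $\UCb(\R^d)$, with generators taken w.r.t.\ pointwise convergence. For $d\geq2$ and every modulus $\omega$ with $\omega(r)/r\to\infty$ as $r\downarrow0$, we construct such a semigroup which is $\omega$-continuous at smooth initial values and whose generator is the Laplacian on all of $\Cb^2(\R^d)$, although one of its orbits is not a viscosity solution to the heat equation. Both restrictions are necessary. If $d=1$ or $\liminf_{r\downarrow0}\omega(r)/r<\infty$, then every semigroup of this class with this modulus and this generator is the heat semigroup. Under the latter condition on $\omega$, we obtain the viscosity property for all continuous strictly elliptic second-order generators, without any convexity.
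\end{abstract}

\maketitle

\section{Introduction}

In this work, we ask how little has to be known about a monotone semigroup $S$ with generator $L$ for its orbits to be viscosity solutions to
\begin{equation}\label{eq.cauchy}
u'(t)=Lu(t)\quad\text{for all }t>0.
\end{equation}
Fuchs and Nendel \cite[Theorem 3.1]{FN} obtain the viscosity inequalities if $S(t)0\geq0$ and $S$ is $K$-convex, i.e.,
\[
S(t)\big(\lambda u+(1-\lambda)v\big)\leq\lambda S(t)u+(1-\lambda)K(t)v\quad\text{for }\lambda\in[0,1],
\]
with a strongly right-continuous family $K$. Their theorem allows the generator to be computed in a coarse topology, which in their examples is that of pointwise convergence. The role of $K$-convexity is to let perturbations of size $h$ pass through $S(h)$ with an error $o(h)$. It is natural to ask whether mere continuous dependence on the initial value could take its place.

For the heat equation on $\R^d$, we answer this question for every modulus of continuity $\omega$, imposed at smooth initial values. Among strongly continuous monotone semigroups on $\UCb(\R^d)$, the modulus $\omega$ can replace $K$-convexity if and only if
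\[
d=1\qquad\text{or}\qquad\liminf_{r\downarrow0}\frac{\omega(r)}r<\infty,
\]
cf.\ Corollary \ref{cor.main}. The main part is an example. For $d\geq2$, there is a strongly continuous monotone semigroup, different from the heat semigroup, with
\[
\lim_{t\downarrow0}\frac{(S(t)\varphi)(x)-\varphi(x)}t=\Delta\varphi(x)\quad\text{for all }\varphi\in\Cb^2(\R^d)\text{ and all }x\in\R^d,
\]
and with a modulus such as $r\log\log(1/r)$ at smooth functions. On the other hand, a Lipschitz modulus suffices for every continuous strictly elliptic second-order generator. This does not follow from the usual argument, in which a Lipschitz bound leaves an error $O(h)$, of the same order as the generator term.

Viscosity solutions are derived from monotone semigroups under regularity and locality axioms in \cite{AGLM,Bi}, see also \cite[Chapter II]{FS}, and under convexity in \cite{DKN,GNR,NR}. For monotone schemes, the consistency condition of \cite{BS} lets the point and an additive constant vary together with the step size, which is information that a pointwise generator does not provide. As noted in \cite{BDKN}, the works \cite{AGLM,Bi} do not fully clarify whether a monotone semigroup is determined by its generator, and \cite{BDKN} proves such uniqueness results in the convex case. Distinct sublinear semigroups with a common local generator are studied in \cite{PCP}, where the underlying equation need not have unique solutions. In our example, the equation is well-posed and the semigroup does not solve it.

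The proofs use several known ideas. The example is a semigroup envelope in the sense of Nisio \cite{Ni}, cf.\ \cite{DKN,NR}, and involves periodic arrays of obstacles with small capacity, as in homogenization \cite{CM}. The Lipschitz case adapts the contact set argument behind the Alexandrov--Bakelman--Pucci estimate and its parabolic version, cf.\ \cite{CC,Ts}. The one-dimensional case uses a Sturm-type argument on nodal domains, cf.\ \cite{Ma}.

The paper is structured as follows. Section \ref{sec.setup} contains the definitions and two elementary lemmas. In Section \ref{sec.main}, we state the main results and prove the two positive ones. In Section \ref{sec.example}, we construct the example.

\section{Setup and preliminaries}\label{sec.setup}

Throughout, $X:=\UCb(\R^d)$ is the space of bounded uniformly continuous functions with the supremum norm $\|\cdot\|$, $M$ is the set of Dirac measures, and $D:=\Cb^\infty(\R^d)$. Generators are taken in the space $Y$ of all functions $\R^d\to\R$ with pointwise convergence. These choices of $X$, $Y$, and $M$ are the ones from \cite[Section 4]{FN}. We write $u(t,x):=(u(t))(x)$ and denote by $P=(P(t))_{t\geq0}$ the heat semigroup with generator $\Delta$. The function
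\[
\zeta(x):=\tfrac1d\big(\sqrt{1+|x|^2}-1\big)
\]
is nonnegative and $1$-Lipschitz, tends to infinity as $|x|\to\infty$, and satisfies $\Delta\zeta\leq1$.

\begin{definition}[Monotone semigroup and generator]
A \emph{monotone semigroup} is a family $S=(S(t))_{t\geq0}$ of order-preserving maps $X\to X$ with $S(0)=\mathrm{id}$ and $S(t+s)=S(t)S(s)$. It is \emph{strongly continuous} if each orbit $t\mapsto S(t)u_0$ is norm continuous on $[0,\infty)$. Its \emph{generator} is $Lu:=\lim_{t\downarrow0}(S(t)u-u)/t$, defined on the set $D(L)$ of all $u\in X$ for which the limit exists in $\R$ at every point.
\end{definition}

We call $L$ \emph{strictly elliptic} if $D\subset D(L)$ and $L\varphi=F[\varphi]:=F(\cdot,\varphi,\nabla\varphi,\nabla^2\varphi)$ for $\varphi\in D$, where $F$ is continuous and, for some $\lambda>0$,
\begin{equation}\label{eq.elliptic}
F(x,r,p,A+N)\geq F(x,r,p,A)+\lambda\operatorname{tr}N\quad\text{whenever }N\geq0.
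\end{equation}

\begin{definition}[$\omega$-continuity]
Let $\omega\colon(0,\infty)\to(0,\infty]$. We say that $S$ is \emph{$\omega$-continuous at smooth functions} if, for each $\varphi\in D$, there is $r_0>0$ such that
\[
\|S(t)u-S(t)\varphi\|\leq\omega(r)\quad\text{for all }t\in[0,1],\ r\in(0,r_0],\text{ and }u\in X\text{ with }\|u-\varphi\|\leq r.
\]
\end{definition}

For $\omega\equiv\infty$, this is no condition. We use the solution concept of \cite[Definition 2.10]{FN}.

\begin{definition}[Viscosity solution]
A continuous map $u\colon[0,\infty)\to X$ is a \emph{$D$-$M$-viscosity subsolution} to \eqref{eq.cauchy} if $\varphi'(t)(x)\leq(L\varphi(t))(x)$ whenever $t>0$, $x\in\R^d$, and $\varphi\colon(0,\infty)\to X$ is differentiable with $\varphi(t)\in D$, $\varphi\geq u$, and $\varphi(t,x)=u(t,x)$. Supersolutions are defined by reversing both inequalities, and a solution is both a sub- and a supersolution.
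\end{definition}

We say that a function $\psi$, smooth near $(t,x)\in(0,\infty)\times\R^d$, \emph{touches $u$ from above} at $(t,x)$ if $\psi(t,x)=u(t,x)$ and $\psi(s,y)\geq u(s,y)$ for all $(s,y)$ near $(t,x)$ with $s\leq t$. Note that only past times are involved. Touching from below is defined analogously.

\begin{remark}\label{rem.basic}
Let $L$ be strictly elliptic.
\begin{enumerate}[a)]
\item A continuous map $u$ is a $D$-$M$-viscosity subsolution if $\partial_t\psi\leq F[\psi]$ at every point where some $\psi$ touches $u$ from above. Indeed, for $\varphi$ as in the definition and $\eps>0$, the function $\psi(s,y):=\varphi(t,y)+(s-t)(\varphi'(t)(x)-\eps)$ touches $u$ from above at $(t,x)$.
\item Passing to the semigroup $u\mapsto-S(t)(-u)$ preserves strong continuity, $\omega$-continuity, strict ellipticity, and the property $L=\Delta$ on $D$, and it exchanges sub- and supersolutions. It therefore suffices to treat subsolutions.
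\end{enumerate}
\end{remark}

We record the classical comparison principle in the present terminology.

\begin{lemma}\label{lem.comparison}
If $u$ is a $D$-$M$-viscosity subsolution to $u'=\Delta u$, then $u(t)\leq P(t)u(0)$ for all $t\geq0$.
\end{lemma}

\begin{proof}
Otherwise, there are $\varphi\in D$ with $\varphi\geq u(0)$, numbers $T,\eps>0$, and $x_1\in\R^d$ with $u(T,x_1)>(P(T)\varphi)(x_1)+2\eps T$. Choose a smooth function $\gamma$ with $\gamma'\geq2\eps$, $\gamma(s)=2\eps s$ on $[0,T]$, and $\gamma(s)\geq\|u(s)\|+\|\varphi\|$ for $s\geq T+1$. By dilating a fixed function, we find $0\leq\xi\in D$ with $\xi(x_1)=0$, $\Delta\xi\leq\eps$, and $\xi\geq\sup_{s\leq T+1}\|u(s)\|+\|\varphi\|$ outside a compact set. Let $\psi(s):=P(s)\varphi+\xi+\gamma(s)$. Then, $u-\psi$ attains a positive maximum $c$ at a positive time. Since $\partial_t\psi-\Delta\psi\geq\eps$, the test function $\psi+c$ yields a contradiction.
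\end{proof}

The next lemma collects what can be read off directly from the pointwise generator.

\begin{lemma}\label{lem.onesided}
Let $S$ be a strongly continuous monotone semigroup with strictly elliptic generator, and let $\psi$ touch an orbit $u$ from above at $(t,x)$.
\begin{enumerate}[(i)]
\item We have $\limsup_{h\downarrow0}(u(t+h,x)-u(t,x))/h\leq F[\psi](t,x)$.
\item If $\partial_t\psi(t,x)>0$, then $F[\psi](t,x)\geq0$.
\item If $S$ is $\omega$-continuous at smooth functions and $\liminf_{r\downarrow0}\omega(r)/r<C_0<\infty$, then $F[\psi](t,x)\geq-C_0(1+|\partial_t\psi(t,x)|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b:=1+|\partial_t\psi(t,x)|$ and $\varphi:=\chi\psi(t,\cdot)+(1-\chi)C\in D$, where $C$ is large and $\chi$ is a cutoff function with small support that equals $1$ near $x$. Then, $u(t-h)\leq\varphi+bh$ for all small $h\geq0$. In particular, $u(t+h)\leq S(h)\varphi$, which gives (i). In the situation of (ii), we even have $u(t-h)\leq\varphi$, so that $\varphi(x)=u(t,x)\leq(S(h)\varphi)(x)$. In the situation of (iii), along a sequence $h\downarrow0$ with $\omega(bh)\leq C_0bh$,
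\[
\varphi(x)=u(t,x)\leq\big(S(h)(\varphi+bh)\big)(x)\leq(S(h)\varphi)(x)+C_0bh.
\]
In both cases, we subtract $\varphi(x)$, divide by $h$, and let $h\downarrow0$.
\end{proof}

\section{Main results}\label{sec.main}

Our first result shows that \cite[Theorem 3.1]{FN} fails without $K$-convexity, even for the heat equation and even if $S$ itself is strongly right-continuous in norm. It is proved in Section \ref{sec.example}.

\begin{theorem}\label{thm.example}
Let $d\geq2$ and $\omega(r)/r\to\infty$ as $r\downarrow0$. Then, there is a strongly continuous monotone semigroup $S$ on $X$ with the following properties:
\begin{enumerate}[(i)]
\item $S$ fixes all constants, and $\|S(t_n)u_n-u\|\to0$ if $t_n\to0$ and $\|u_n-u\|\to0$.
\item $S$ is $\omega$-continuous at smooth functions.
\item Every $\varphi\in\Cb^2(\R^d)$ belongs to $D(L)$, with $L\varphi=\Delta\varphi$ and $\|S(t)\varphi-\varphi\|\leq t\|\Delta\varphi\|$.
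\item There is $\varphi\in D$ with $S(\frac18)\varphi\not\leq P(\frac18)\varphi$. Its orbit is not a $D$-$M$-viscosity subsolution to \eqref{eq.cauchy}.
\end{enumerate}
\end{theorem}

The next two theorems show that neither assumption can be dropped.

\begin{theorem}\label{thm.lipschitz}
Let $d\geq1$, and let $S$ be a strongly continuous monotone semigroup with strictly elliptic generator. If $S$ is $\omega$-continuous at smooth functions with $\liminf_{r\downarrow0}\omega(r)/r<\infty$, then every orbit is a $D$-$M$-viscosity solution to \eqref{eq.cauchy}.
\end{theorem}

\begin{theorem}\label{thm.line}
Let $d=1$, and let $S$ be a strongly continuous monotone semigroup with $D\subset D(L)$ and $L\varphi=\varphi''$ for $\varphi\in D$. Then, every orbit is a $D$-$M$-viscosity solution to \eqref{eq.cauchy}.
\end{theorem}

\begin{corollary}\label{cor.main}
Let $d\geq1$ and $\omega\colon(0,\infty)\to(0,\infty]$. Consider the strongly continuous monotone semigroups on $X$ that are $\omega$-continuous at smooth functions and satisfy $L=\Delta$ on $D$. The following are equivalent:
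\begin{enumerate}[(i)]
\item All orbits of all these semigroups are $D$-$M$-viscosity solutions to \eqref{eq.cauchy}.
\item Each of these semigroups equals $P$.
\item $d=1$ or $\liminf_{r\downarrow0}\omega(r)/r<\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Lemma \ref{lem.comparison}, applied to $u$ and $-u$, shows that (i) implies (ii). By Theorem \ref{thm.example}, (ii) implies (iii). By Theorems \ref{thm.lipschitz} and \ref{thm.line}, (iii) implies (i).
\end{proof}

\begin{remark}
The difference quotients in Theorem \ref{thm.example} (iii) are bounded, so they also converge in $L^1(\nu)$ for every finite Borel measure $\nu$. The modulus in (ii) is asserted at smooth functions only, which is also where Theorem \ref{thm.lipschitz} requires it. We do not know whether the operators $S(t)$ can be made continuous at every point of $X$.
\end{remark}

\subsection{Strictly elliptic generators}

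By Remark \ref{rem.basic}, Theorem \ref{thm.lipschitz} follows from case b) of the next proposition. Case a) will be used for Theorem \ref{thm.line}.

\begin{proposition}\label{prop.abp}
Let $S$ be a strongly continuous monotone semigroup with strictly elliptic generator, and let $\psi$ touch an orbit $u$ from above at $(t_0,x_0)$. Assume that
\begin{enumerate}[a)]
\item $\partial_t\psi(t_0,x_0)>0$, or
\item $S$ is $\omega$-continuous at smooth functions with $\liminf_{r\downarrow0}\omega(r)/r<\infty$.
\end{enumerate}
Then, $\partial_t\psi\leq F[\psi]$ at $(t_0,x_0)$.
\end{proposition}

We use Alexandrov's theorem in the following form, cf.\ \cite[Sections 6.3 and 6.4]{EG}. The distributional Hessian of a convex function is a positive semidefinite matrix-valued measure. At almost every point, the function has a second-order Taylor expansion, whose Hessian is the density of the absolutely continuous part of this measure.

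\begin{proof}
Suppose that $\partial_t\psi>F[\psi]$ at $(t_0,x_0)$, and let $x_0=0$. After adding $|x|^4+(t-t_0)^2$ to $\psi$, the function $v:=u-\psi$ is negative on $Z\setminus\{(t_0,0)\}$, where $Z:=[t_0-\rho,t_0]\times\{|x|\leq\rho\}$. We take $\rho>0$ so small that
\[
\partial_t\psi>F[\psi+p\cdot x+c]\quad\text{on }Z\quad\text{for }|p|\leq\rho\text{ and }|c|\leq\max_Z|v|+\rho^2,
\]
and, in case a), $\partial_t\psi>0$ on $Z$. Let
\[
V(t,x):=\max_{s\in[t_0-\rho,t]}v(s,x)\quad\text{and}\quad m(t,p):=\max_{|x|\leq\rho}\big(V(t,x)-p\cdot x\big).
\]
Since the maximum of $v$ is strict, there are $t_1<t_0$ and a closed ball $O\subset\{|p|\leq\rho\}$ around $0$ with the following two properties. First,
\begin{equation}\label{eq.increase}
m(t_1,p)<m(t_0,p)\quad\text{for all }p\in O.
\end{equation}
Second, for $t\in[t_1,t_0]$ and $p\in O$, each pair $(s,x)$ at which $m(t,p)$ is attained satisfies $s>t_0-\rho$ and $|x|<\rho$. At such a pair, $\psi+p\cdot x+m(t,p)$ touches $u$ from above.

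\emph{Step 1: $m(t,\cdot)$ is uniformly convex.} Let $t\in[t_1,t_0]$, and let $p$ be an interior point of $O$ at which the convex function $m(t,\cdot)$ has a second-order expansion with Hessian $H\geq0$. If $m(t,p)$ is attained at $(s,x)$, then $\nabla_pm(t,p)=-x$. Let $H_\eps:=H+\eps I$ with $\eps>0$. For $s'\leq t$, we insert $q:=p-H_\eps^{-1}(y-x)$ into $v(s',y)\leq m(t,q)+q\cdot y$ and obtain
\begin{equation}\label{eq.legendre}
v(s',y)\leq m(t,p)+p\cdot y-\tfrac12\big\langle H_\eps^{-1}(y-x),y-x\big\rangle\quad\text{for }y\text{ near }x.
\end{equation}
Thus, the sum of $\psi$ and the right-hand side touches $u$ from above at $(s,x)$. Lemma \ref{lem.onesided} (ii) or (iii) and \eqref{eq.elliptic} give $\operatorname{tr}H_\eps^{-1}\leq C$, with $C$ independent of $t$, $p$, and $\eps$. Hence, $H\geq C^{-1}I$, and $m(t,p)-|p|^2/(2C)$ is convex on $O$ by Alexandrov's theorem. The almost everywhere defined maximizer $x(t,p):=-\nabla_pm(t,p)$ therefore satisfies $|p-p'|\leq C|x(t,p)-x(t,p')|$. With the compact set
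\[
A:=\big\{(t,x)\in Z\,\big|\,t\geq t_1\text{ and }V(t,x)-p\cdot x=m(t,p)\text{ for some }p\in O\big\},
\]
it follows that, for all Borel functions $f\geq0$,
\begin{equation}\label{eq.area}
\int_Of\big(x(t,p)\big)\,\dd p\leq C^d\int1_A(t,x)f(x)\,\dd x.
\end{equation}

\emph{Step 2: $V$ does not grow on $A$.} Fix $x$, let $\nu_x$ be the Stieltjes measure of the continuous nondecreasing function $V(\cdot,x)$ on $[t_1,t_0]$, and let $A^x:=\{t\,|\,(t,x)\in A\}$. If $t\in A^x$ and $t<t_0$, then $V(\cdot,x)$ is constant on a right neighborhood of $t$. This is clear if $v(t,x)<V(t,x)$. Otherwise, $m(t,p)$ is attained at $(t,x)$ for some $p\in O$, and the upper right derivative of $v(\cdot,x)$ at $t$ is negative by Lemma \ref{lem.onesided} (i). Hence, $A^x$ meets the support of $\nu_x$ in at most countably many points, so that $\nu_x(A^x)=0$.

\emph{Step 3: conclusion.} Let $t_1=s_0<\dots<s_N=t_0$ be equidistant with mesh $h$. For almost all $p$, we have $m(s_i,p)-m(s_{i-1},p)\leq\nu_{x(s_i,p)}([s_{i-1},s_i])$. By \eqref{eq.area},
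\[
\int_O\big(m(t_0,p)-m(t_1,p)\big)\,\dd p\leq C^d\int_{|x|\leq\rho}\sum_{i=1}^N1_A(s_i,x)\,\nu_x([s_{i-1},s_i])\,\dd x.
\]
The last integrand is uniformly bounded, and it is at most the $\nu_x$-measure of the closed $h$-neighborhood of the compact set $A^x$. By Step 2 and dominated convergence, the right-hand side tends to $0$ as $h\downarrow0$. This contradicts \eqref{eq.increase}.
\end{proof}

\subsection{The one-dimensional heat equation}

\begin{proof}[Proof of Theorem \ref{thm.line}]
By Proposition \ref{prop.abp} a) and Remark \ref{rem.basic} b), a smooth function $\psi$
\begin{enumerate}
\item[$(+)$] cannot touch an orbit from above where $\partial_t\psi>\max\{0,\partial_{xx}\psi\}$,
\item[$(-)$] cannot touch an orbit from below where $\partial_t\psi<\min\{0,\partial_{xx}\psi\}$.
\end{enumerate}
Comparison with $\varphi\pm(t\|\varphi''\|+\eps(\zeta+2t))$ for $\eps>0$ thus yields
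\begin{equation}\label{eq.time}
\|S(t)\varphi-\varphi\|\leq t\|\varphi''\|\quad\text{for all }\varphi\in D\text{ and }t\geq0.
\end{equation}

\emph{Step 1.} Let $\varphi\in D$, $\varphi''(x_0)=-c<0$, and $x_h=x_0+O(\sqrt h)$. We show that
\begin{equation}\label{eq.moving}
\limsup_{h\downarrow0}\frac{(S(h)\varphi)(x_h)-\varphi(x_h)}h\leq-c.
\end{equation}
Let $x_0=0$, $y_h:=x_h/\sqrt h$, $H(s,y):=-cy^2/2-cs$, and
\[
w_h(s,y):=\frac{(S(hs)\varphi)(\sqrt hy)-\varphi(0)-\varphi'(0)\sqrt hy}h.
\]
The statements $(\pm)$ carry over to $w_h$. Locally uniformly on $[0,1]\times\R$, we have
\begin{equation}\label{eq.blowup}
H(s,y)-o(1)\leq w_h(s,y)\leq-cy^2/2+\|\varphi''\|+o(1)\quad\text{as }h\downarrow0.
\end{equation}
The upper bound follows from \eqref{eq.time}. For the lower bound, let $\eps>0$ and $\varphi''>-c-\eps$ on $[-\rho,\rho]$. By $(-)$, with \eqref{eq.time} at $x=\pm\rho$, we get $S(t)\varphi\geq\varphi-\eps x^2-(c+3\eps)t$ on $[-\rho,\rho]$ for small $t$. Moreover, $w_h(1,0)\to H(1,0)$, because $(L\varphi)(0)=-c$.

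Suppose that \eqref{eq.moving} fails. Along a sequence $h\downarrow0$, we may assume that $y_h\to y_*$, that $y_h\geq0$ by symmetry, and that $w_h(1,y_h)\geq H(1,y_*)+\gamma$ for some $\gamma\in(0,c)$. Let $\ell$ be the tangent line to $H(1,\cdot)+\gamma/2$ at $y_*$. Choose $b>\max\{1,y_*\}$ with $\ell(\pm b)>-cb^2/2+\|\varphi''\|$, and let
\[
s_0:=1-\frac\gamma{8c},\qquad Z:=[s_0,1]\times[-b,b],\qquad\beta:=\frac{b+1}{1-s_0},\qquad k(s,y):=e^{2\beta(y+1+\beta(s-1))}-2.
\]
Then, $\partial_sk<\partial_{yy}k$ and $k(1,0)>0$, while $k\leq-1$ on the bottom $\{s=s_0\}$ and on the left side $\{y=-b\}$ of $Z$. For small $\eps>0$, the function $\psi:=H+\eps k$ satisfies $\partial_s\psi<\min\{0,\partial_{yy}\psi\}$ and $\psi<\ell$ on $Z$. Hence, the relatively open sets
\[
U^-:=Z\cap\{w_h<\psi\}\quad\text{and}\quad U^+:=Z\cap\{w_h>\ell\}
\]
are disjoint. For small $h$, we have $(1,0)\in U^-$ and $(1,y_h)\in U^+$. By \eqref{eq.blowup}, $U^-$ avoids the bottom and the left side, and $U^+$ avoids both lateral sides.

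The minimum of $w_h-\psi$ over the closure of the component of $(1,0)$ in $U^-$ is negative, so it is attained in this component. By $(-)$, it is attained on the right side of $Z$. In the same way, applying $(+)$ to $\ell+\eps's$ with small $\eps'>0$, the component of $(1,y_h)$ in $U^+$ meets the bottom. We obtain two disjoint paths in the rectangle $Z$, one from $(1,0)$ to the right side and one from $(1,y_h)$ to the bottom. Since $0\leq y_h<b$, such paths must cross. This proves \eqref{eq.moving}.

\emph{Step 2.} Suppose that some $\psi$ touches an orbit $u$ from above at a point, say $(t_0,0)$, where $\partial_t\psi>\partial_{xx}\psi$. By $(+)$, $\partial_t\psi(t_0,0)\leq0$. As before, we may assume that the touching is strict and that $\partial_{xx}\psi<\min\{0,\partial_t\psi\}$ on $[t_0-\rho,t_0]\times[-\rho,\rho]$. This time, let
\[
m(t,p):=\max_{|x|\leq\rho}\big(u(t,x)-\psi(t,x)-px\big).
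\]
There are $t_1<t_0$ and a bounded open interval $O\ni0$ such that $m(t_1,\cdot)<m(t_0,\cdot)$ on $O$ and all maximizers lie in $(-\rho/2,\rho/2)$ for $(t,p)\in[t_1,t_0]\times O$. Let
\[
\varphi_{t,p}:=\chi\cdot\big(\psi(t,\cdot)+px+m(t,p)\big)+(1-\chi)C\geq u(t),
\]
where $C$ is large and the cutoff function $\chi$ equals $1$ on $[-\rho/2,\rho/2]$ and has support in $(-\rho,\rho)$. Applying \eqref{eq.time} to $\varphi_{t,p}$, we see that $m(t,p)-C't$ is nonincreasing in $t$ for some constant $C'$. Hence, $\int_{t_1}^{t_0}\partial_tm(t,p)\,\dd t\geq m(t_0,p)-m(t_1,p)>0$. By the theorems of Fubini and Alexandrov, there is $(t,p)\in(t_1,t_0)\times O$ such that $\partial_tm(t,p)>0$ and $m(t,\cdot)$ has a second-order expansion at $p$.

Let $\varphi:=\varphi_{t,p}$. The maximizer $x_0$ for $m(t,p)$ is unique, so $\varphi-u(t)$ is bounded away from zero outside each neighborhood of $x_0$. Together with the computation leading to \eqref{eq.legendre}, this gives $\eps>0$ with
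\[
u(t)\leq\varphi-\eps q,\quad\text{where }q(x):=\frac{(x-x_0)^2}{1+(x-x_0)^2}.
\]
By \eqref{eq.time}, $u(t+h)\leq\varphi-\eps q+O(h)$. Let $x_h$ be a maximizer for $m(t+h,p)$. Since $m(t+h,p)\geq m(t,p)$ for small $h>0$,
\[
(S(h)\varphi)(x_h)\geq u(t+h,x_h)\geq\varphi(x_h)+\psi(t+h,x_h)-\psi(t,x_h).
\]
It follows that $q(x_h)=O(h)$, i.e., $x_h=x_0+O(\sqrt h)$. Now \eqref{eq.moving} yields $\partial_t\psi(t,x_0)\leq\partial_{xx}\psi(t,x_0)$, a contradiction. The claim follows from Remark \ref{rem.basic}.
\end{proof}

\section{The example}\label{sec.example}

In this section, we prove Theorem \ref{thm.example}. The semigroup follows the heat flow subject to one more rule: once the state lies above a barrier $\Psi_\tau$, it must lie above $\Psi_{\tau+h}$ after time $h$. The barriers sink slowly enough to delay the decay of sharp peaks, and they carry thin spikes on all scales. A smooth function can touch a barrier only on those fine spikes that are currently tallest, and these are about to collapse. Other spikes then take over, but they are too thin to be felt at the point of contact.

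\subsection{The barriers}

The following lemma is the only place where $d\geq2$ is used.

\begin{lemma}\label{lem.spike}
For all $\Lambda,\eps,\rho>0$, there is a smooth function $g$ with compact support in $\{|x|<\rho\}$ such that $0\leq g\leq g(0)=1$ and $\Delta g\leq\eps-\Lambda g$.
\end{lemma}

\begin{proof}
For $0<\sigma\leq\rho$ and $|x|<\rho$, let $q:=\sigma^2+|x|^2$, $l:=-\log q$, and $v_\sigma:=\sqrt l$. Decreasing $\rho$, we may assume that $l\geq1$ and $\Lambda ql^2\leq1$. Since $d\geq2$, we have $\Delta l\leq-4\sigma^2/q^2$, and therefore
\[
-\Delta v_\sigma=-\frac{\Delta l}{2l^{1/2}}+\frac{|x|^2}{q^2l^{3/2}}\geq\frac1{ql^{3/2}}\geq\Lambda v_\sigma.
\]
Let $\chi$ be a cutoff function with support in $\{|x|<\rho\}$ that equals $1$ near $0$. Then, $(\Delta+\Lambda)(\chi v_\sigma)$ is bounded above uniformly in $\sigma$, whereas $v_\sigma(0)\to\infty$ as $\sigma\downarrow0$. Take $g:=\chi v_\sigma/v_\sigma(0)$ with $\sigma$ small.
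\end{proof}

We first fix the behavior in time. Let $R_n:=n\cdot n!$, so that $1+\sum_{k<n}R_k=n!$. Choose positive numbers $a_1=\frac12$, $a_2\leq\frac1{64}$, and $a_{n+1}\leq a_n/2$ such that $\omega(r)\geq(n+2)!\,r$ for $r\leq a_n$ and $n\geq2$. The concave function
\[
\mu(r):=r+\sum_{n\geq1}\min\{R_nr,a_n\}
\]
satisfies $\mu(r)\leq((n+1)!+2)r$ on $[a_{n+1},a_n]$. Hence,
\begin{equation}\label{eq.mu}
\mu(r)\to0\quad\text{and}\quad\mu(r)/\omega(r)\to0\quad\text{as }r\downarrow0.
\end{equation}
Choose a decreasing sequence $(\eta_n)$ with $1/\eta_n\in\N$ and $R_n\eta_n\leq a_{n+1}/(n+1)$, and let $b_n:=a_n\eta_n$. For integers $1\leq j<1/\eta_n$ and $\tau\in\R$, let
\[
\tilde\alpha_{n,j}(\tau):=\big(a_n(1-j\eta_n)-R_n(\tau-j\eta_n)^+\big)^+.
\]
This is the height of a spike that waits until time $j\eta_n$ and then collapses at rate $R_n$. Let $\alpha_{n,j}(\tau)$ be the average of $\tilde\alpha_{n,j}(\tau+\cdot)$ w.r.t.\ a smooth probability density with support in $[0,\eta_n]$. Then, $\alpha_{n,j}$ is smooth, nonincreasing, and $R_n$-Lipschitz with values in $[0,a_n]$, and
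\begin{equation}\label{eq.upper}
\alpha_{n,j}(\tau)\leq\tilde\alpha_{n,j}(\tau)\leq a_n(1-\tau)^+.
\end{equation}
Moreover,
\begin{equation}\label{eq.lower}
\max_j\alpha_{n,j}(\tau)\geq a_n(1-\tau)-2b_n\quad\text{for all }\tau\in[0,1].
\end{equation}
Indeed, if the right-hand side is positive, take $j$ with $\tau+\eta_n\leq j\eta_n<\tau+2\eta_n$. Since $\alpha_{n,j}'\leq0$ has compact support and $\alpha_{n,j}''$ vanishes wherever $\alpha_{n,j}'$ does, there is $\kappa_n\geq16$ with
\begin{equation}\label{eq.second}
|\alpha_{n,j}''|\leq\kappa_n|\alpha_{n,j}'|+2^{-n}\quad\text{for all }j.
\end{equation}

Next, we choose functions $g_{n,j}\in D$ with $0\leq g_{n,j}\leq1$, recursively in $n$. Given the previous levels, let $\ell_n:=1+\sum_{k<n}\max_j\|\nabla g_{k,j}\|$. We require that
\begin{enumerate}
\item[(G1)] for fixed $n$, the supports of the $g_{n,j}$ are pairwise disjoint,
\item[(G2)] $\Delta g_{n,j}\leq2^{-n}R_n^{-1}-n\kappa_ng_{n,j}$,
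\item[(G3)] each point of $\R^d$ is within distance $b_n/\ell_n$ of each of the sets $\{g_{n,j}=1\}$.
\end{enumerate}
To this end, let $\sigma:=b_n/(\sqrt d\,\ell_n)$, take $g$ from Lemma \ref{lem.spike} with $\rho=\sigma\eta_n/2$ and the constants in (G2), and let $g_{n,j}(x):=\sum_{z\in\mathbb Z^d}g(x-\sigma z-j\sigma\eta_ne_1)$.

For $\tau\in\R$, the barrier is
\[
\Psi_\tau:=-\tau-\zeta+\sum_{n\geq1}f_{n,\tau},\quad\text{where }f_{n,\tau}:=\sum_j\alpha_{n,j}(\tau)g_{n,j}.
\]
The functions $\Psi_\tau$ have a common modulus of continuity, $\Psi_\tau=-\tau-\zeta$ for $\tau\geq1$, and
\begin{equation}\label{eq.shift}
r\leq\Psi_{\tau-r}-\Psi_\tau\leq\mu(r)\quad\text{for all }\tau\in\R\text{ and }r\geq0.
\end{equation}
For $\tau\in[0,1]$, we also consider the envelopes
\[
\Psi^n_\tau:=-\tau-\zeta+\sum_{k<n}f_{k,\tau}+(1-\tau)\sum_{k\geq n}a_k.
\]
They are $\ell_n$-Lipschitz in $x$, and they are decreasing and $(2R_n/n)$-Lipschitz in $\tau$. By \eqref{eq.upper},
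\begin{equation}\label{eq.deficit}
0\leq a_n(1-\tau)-f_{n,\tau}\leq\Psi^n_\tau-\Psi_\tau.
\end{equation}

\begin{lemma}\label{lem.envelope}
Let $\tau\in[0,1]$, $n\in\N$, and $x\in\R^d$. Then, there is $x'$ with $|x'-x|\leq2b_n$ and $\Psi_\tau(x')\geq\Psi^n_\tau(x)-6b_n$. In particular, if $\phi$ is Lipschitz and $\Psi_\tau\leq\phi$ within distance $2b_n$ of $x$, then
\[
\Psi^n_\tau(x)\leq\phi(x)+(6+2\|\phi\|_{\rm Lip})b_n.
\]
\end{lemma}

\begin{proof}
Let $x_n:=x$. Given $x_k$, by \eqref{eq.lower} and (G3), there is $x_{k+1}$ with $|x_{k+1}-x_k|\leq b_k/\ell_k$ and $f_{k,\tau}(x_{k+1})\geq a_k(1-\tau)-2b_k$. Then, $\Psi^{k+1}_\tau(x_{k+1})\geq\Psi^k_\tau(x_k)-3b_k$. Since $\sum_{k\geq n}b_k\leq2b_n$ and $\Psi^k_\tau\to\Psi_\tau$ uniformly, we can take $x':=\lim_kx_k$.
\end{proof}

\subsection{The semigroup}

For $u\in X$ and $h\geq0$, let
\[
\Theta(u):=\min\{\tau\geq0\,|\,\Psi_\tau\leq u\}\quad\text{and}\quad I(h)u:=\max\big\{P(h)u,\Psi_{\Theta(u)+h}\big\}.
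\]
By \eqref{eq.shift}, $\Theta$ is well-defined, order-reversing, and $1$-Lipschitz. Thus, $I(h)$ is monotone, $I(0)=\mathrm{id}$, $\inf u\leq I(h)u\leq\sup u$, and $(h,u)\mapsto I(h)u$ is norm continuous. Since $\zeta(x)\to\infty$, on bounded subsets of $X$ the value $\Theta(u)$ depends only on the restriction of $u$ to a fixed compact set. Therefore, $I(h)$ also preserves locally uniform convergence of bounded sequences. From $\Theta(I(h')u)\leq\Theta(u)+h'$, we get $I(h)I(h')u\geq I(h+h')u$. We define
\[
S(t)u:=\sup\big\{I(h_1)\cdots I(h_N)u\,\big|\,N\in\N,\ h_i\geq0,\ h_1+\dots+h_N=t\big\}.
\]
Every common modulus of continuity of $u$ and the barriers is inherited by these products, so that $S(t)u\in X$. The products increase under refinement and depend continuously on the $h_i$. Hence,
\begin{equation}\label{eq.dyadic}
I(2^{-m}t)^{2^m}u\uparrow S(t)u\quad\text{locally uniformly as }m\to\infty.
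\end{equation}
Refinement and monotonicity give $S(t+s)u\leq S(t)S(s)u$. Conversely, if $h_1+\dots+h_N=t$, then $I(h_1)\cdots I(h_N)S(s)u\leq S(t+s)u$ by \eqref{eq.dyadic} and the continuity of the $I(h_i)$. Thus, $S$ is a monotone semigroup that fixes all constants.

For the remainder of the section, we use the following notation. Given $\varphi\in\Cb^2(\R^d)$, $t>0$, and $h=2^{-m}t$, let
\[
B:=\max\{1,\|\Delta\varphi\|\},\qquad w_k:=I(h)^k\varphi,\qquad\theta_k:=\Theta(w_k),\qquad\tau_{k+1}:=\theta_k+h,
\]
so that $w_{k+1}=\max\{P(h)w_k,\Psi_{\tau_{k+1}}\}$.

\begin{lemma}\label{lem.rate}
Let $z:=\max\{\Delta\varphi,-1\}$. Then, $w_{k+1}-w_k\leq\int_{kh}^{(k+1)h}P(s)z\,\dd s$ for all $k\geq0$. In particular, $-Bh\leq\theta_{k+1}-\theta_k\leq h$ and
\begin{equation}\label{eq.rate}
P(t)\varphi\leq S(t)\varphi\leq\varphi+\int_0^tP(s)z\,\dd s.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq.shift}, $\Psi_{\tau_{k+1}}-w_k\leq-h$, which is at most the integral since $z\geq-1$. Further, $P(h)w_0-w_0=\int_0^hP(s)\Delta\varphi\,\dd s$, and $P(h)w_k-w_k\leq P(h)(w_k-w_{k-1})$ for $k\geq1$. The first claim follows by induction. It implies $\Psi_{\theta_k+h}\leq w_{k+1}\leq w_k+Bh$, and hence the bounds on $\theta_{k+1}-\theta_k$. Summation and \eqref{eq.dyadic} give \eqref{eq.rate}.
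\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.example} (i) and (iv)]
By \eqref{eq.rate}, $\|S(t)\varphi-\varphi\|\leq t\|\Delta\varphi\|$ for $\varphi\in\Cb^2(\R^d)$. Comparing $u\in X$ with $\varphi\pm\|u-\varphi\|$, we find that
\[
\|S(t)u-u\|\leq2\|u-\varphi\|+t\|\Delta\varphi\|.
\]
By mollification, $\|S(t)u-u\|\to0$ as $t\downarrow0$, uniformly for $u$ in any bounded, uniformly equicontinuous set. Orbits and convergent sequences are such sets. This proves strong continuity and (i).

For (iv), let $G:=\sum_jg_{1,j}$ and $\varphi:=\frac12G+\frac1{32}\in D$. Then, $\varphi\geq\Psi_0$, so that $S(\frac18)\varphi\geq\Psi_{1/8}$. Since $b_1\leq\frac1{256}$, Lemma \ref{lem.envelope} yields
\[
\sup\Psi_{1/8}\geq\Psi^1_{1/8}(0)-6b_1\geq\tfrac5{16}-\tfrac6{256}>\tfrac14.
\]
On the other hand, $\Delta G\leq\frac12-16G$ by (G1) and (G2). Hence, $P(t)G\leq e^{-16t}+t/2$ and $P(\frac18)\varphi\leq\frac12(e^{-2}+\frac1{16})+\frac1{32}<\frac14$. Once (iii) is proved below, Lemma \ref{lem.comparison} shows that the orbit of $\varphi$ is not a subsolution to \eqref{eq.cauchy}.
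\end{proof}

\subsection{The modulus of continuity}

\begin{proof}[Proof of Theorem \ref{thm.example} (ii)]
Let $\varphi\in\Cb^2(\R^d)$ and $r>0$. Let $\theta(\cdot)$ be the piecewise linear function with $\theta(kh)=\theta_k$, so that $|\theta'|\leq B$ by Lemma \ref{lem.rate}. Define
\[
A:=B+1+\sum_{n\geq1}(B-n)^+\kappa_nR_n<\infty,\qquad\delta(s):=re^{As},\qquad E(s):=\Psi_{\theta(s)-\delta(s)}-\Psi_{\theta(s)}.
\]
We first show that
\begin{equation}\label{eq.supercaloric}
P(h)E(s)\leq E(s+h).
\end{equation}
We have $E=\delta+\sum_{n,j}c_{n,j}g_{n,j}$ with $c_{n,j}:=\int_{\theta-\delta}^\theta|\alpha_{n,j}'|\in[0,R_n\delta]$. Since $\delta'\geq0$, \eqref{eq.second} gives $c_{n,j}'\geq-B(\kappa_nc_{n,j}+2^{-n}\delta)$ for almost all $s$. By (G2),
\begin{align*}
(\partial_s-\Delta)(c_{n,j}g_{n,j})&\geq(n-B)\kappa_nc_{n,j}g_{n,j}-2^{-n}(B+1)\delta\\
&\geq-\big((B-n)^+\kappa_nR_n+2^{-n}(B+1)\big)\delta.
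\end{align*}
By (G1), at each point only one index $j$ per level contributes. As $\delta'=A\delta$, every partial sum of $E$ over $n\leq N$ is a supersolution to the heat equation and thus satisfies \eqref{eq.supercaloric}. The partial sums converge uniformly, so \eqref{eq.supercaloric} holds.

Let $\bar w_k:=I(h)^k(\varphi+r)$, $E_k:=E(kh)$, and $\delta_k:=\delta(kh)$. We claim that $\bar w_k\leq w_k+E_k$. For $k=0$, this follows from \eqref{eq.shift}. Suppose that it holds for some $k$. Then,
\[
\Theta(\bar w_k)\geq\theta_k-\delta_k.
\]
This is trivial if $\theta_k=0$. If $\theta_k>0$, the minimality of $\theta_k$ and the growth of $\zeta$ provide a point $x$ with $w_k(x)=\Psi_{\theta_k}(x)$. There, $\bar w_k(x)\leq\Psi_{\theta_k-\delta_k}(x)$, and the inequality follows since $\Psi_\tau(x)$ is strictly decreasing in $\tau$. Consequently, $\Theta(\bar w_k)+h\geq\theta_{k+1}-\delta_{k+1}$, so that
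\[
\Psi_{\Theta(\bar w_k)+h}\leq\Psi_{\theta_{k+1}}+E_{k+1}\leq w_{k+1}+E_{k+1}.
\]
By \eqref{eq.supercaloric}, also $P(h)\bar w_k\leq w_{k+1}+E_{k+1}$, which proves the claim.

Using \eqref{eq.shift}, \eqref{eq.dyadic}, and the concavity of $\mu$, we obtain $S(t)(\varphi+r)\leq S(t)\varphi+e^{At}\mu(r)$. The same holds with $\varphi-r$ in place of $\varphi$. By monotonicity,
\[
\|S(t)u-S(t)\varphi\|\leq e^{At}\mu(r)\quad\text{whenever }\|u-\varphi\|\leq r,
\]
and (ii) follows from \eqref{eq.mu}.
\end{proof}

\subsection{The generator}

\begin{proof}[Proof of Theorem \ref{thm.example} (iii)]
The norm bound has been shown above. Let $\varphi\in\Cb^2(\R^d)$ and $x_0\in\R^d$. If $\Delta\varphi(x_0)\geq-1$, then \eqref{eq.rate} shows that the difference quotient at $x_0$ tends to $\Delta\varphi(x_0)$. We therefore assume that $\Delta\varphi(x_0)<-1$, and we have to prove that
\begin{equation}\label{eq.goal}
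(S(t)\varphi)(x_0)\leq(P(t)\varphi)(x_0)+o(t)\quad\text{as }t\downarrow0.
\end{equation}
Below, constants $C$ and smallness conditions on $t$ may depend on $\varphi$ and $x_0$, but not on $t$ or $h$. Define $n=n(t)$ by $a_{n+1}/(n+1)\leq t<a_n/n$. Then, $n\to\infty$ as $t\downarrow0$, and
\begin{equation}\label{eq.scales}
a_n\geq nt\quad\text{and}\quad b_n\leq\eta_n\leq t/R_n.
\end{equation}
For $s=kh\in(0,t]$, Lemma \ref{lem.rate} gives
\begin{equation}\label{eq.apriori}
\Psi_{\tau_k}\leq w_k\leq\varphi+Bs,\qquad P(s)\varphi\geq\varphi-Bs,\qquad\theta_0-Bt\leq\tau_k\leq\theta_0+t.
\end{equation}

\emph{Step 1: reduction.} It suffices to find, for small $t$, a function $0\leq G\in D$ with $G(x_0)=0$ and $\Delta G\leq C$ such that
\begin{equation}\label{eq.claim}
G(x)\geq\tfrac12\quad\text{whenever }s=kh\in[t/\sqrt n,t]\text{ and }\Psi_{\tau_k}(x)>(P(s)\varphi)(x).
\end{equation}
Indeed, the function
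\[
W(s):=P(s)\varphi+2Bt\big(n^{-1/2}+2G+2Cs\big)
\]
then satisfies $W(0)\geq\varphi$ and $P(h)W(s)\leq W(s+h)$. By \eqref{eq.apriori} and \eqref{eq.claim}, we have $\Psi_{\tau_k}\leq W(kh)$ for $0<kh\leq t$. Inductively, $w_k\leq W(kh)$. Evaluating at $x_0$ for $kh=t$ and using \eqref{eq.dyadic}, we obtain \eqref{eq.goal}.

If $\Psi_{\theta_0}(x_0)<\varphi(x_0)$, then, by \eqref{eq.shift} and \eqref{eq.apriori}, we have $\Psi_{\tau_k}\leq P(kh)\varphi$ on a fixed neighborhood of $x_0$ for small $t$. In this case, we can take a fixed $G$ that equals $1$ outside this neighborhood. From now on, let $\Psi_{\theta_0}(x_0)=\varphi(x_0)$. Then, $\theta_0<1$. Otherwise, $\varphi+\zeta$ would have a minimum at $x_0$, forcing $\Delta\varphi(x_0)\geq-1$.

\emph{Step 2: the point $x_0$ lies on a spike that is about to collapse.} By Lemma \ref{lem.envelope} with $\phi=\varphi$ and \eqref{eq.deficit},
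\[
f_{n,\theta_0}(x_0)\geq a_n(1-\theta_0-C\eta_n)>0
\]
for small $t$. Hence, there is a unique $j$ with $g_{n,j}(x_0)>0$. Since $\alpha_{n,j}\leq a_n(1-j\eta_n)$, it satisfies
\begin{equation}\label{eq.trigger}
j\eta_n\leq\theta_0+C\eta_n.
\end{equation}
Let $G:=\sum_{i\neq j}g_{n,i}$. Then, $G(x_0)=0$ and $\Delta G\leq1$. To verify \eqref{eq.claim}, fix $s=kh\in[t/\sqrt n,t]$ and write $\tau:=\tau_k$. For $t\leq(1-\theta_0)/2$, we have $\tau\in[0,1]$ and, by \eqref{eq.scales},
\begin{equation}\label{eq.tall}
a_n(1-\tau)\geq nt(1-\theta_0)/2.
\end{equation}

\emph{Step 3: the barrier exceeds the heat flow only on tall spikes.} Let $\Psi_\tau(x)>(P(s)\varphi)(x)$. We apply Lemma \ref{lem.envelope} with $\phi=\varphi+Bt$. Together with \eqref{eq.deficit}, \eqref{eq.scales}, and \eqref{eq.apriori}, this gives
\[
a_n(1-\tau)-f_{n,\tau}(x)\leq2Bt+Cb_n\leq3Bt
\]
for small $t$. By \eqref{eq.tall}, $3Bt\leq a_n(1-\tau)/2$ for small $t$. Thus, by (G1) and \eqref{eq.upper}, there is an index $i$ with
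\begin{equation}\label{eq.index}
g_{n,i}(x)\geq\tfrac12\quad\text{and}\quad a_n(1-\tau)-\alpha_{n,i}(\tau)\leq3Bt.
\end{equation}

\emph{Step 4: the spike with index $j$ is no longer tall.} Since $z(x_0)=-1$, Lemma \ref{lem.rate} shows that $\Psi_\tau\leq w_k\leq\varphi-s/2$ on a fixed neighborhood of $x_0$ for small $t$. By Lemma \ref{lem.envelope}, \eqref{eq.scales}, and $\varphi(x_0)=\Psi_{\theta_0}(x_0)\leq\Psi^n_{\theta_0}(x_0)$,
\[
\Psi^n_\tau(x_0)\leq\varphi(x_0)-s/2+Cb_n\leq\Psi^n_{\theta_0}(x_0)-s/4
\]
for small $t$. As $\Psi^n$ is decreasing and $(2R_n/n)$-Lipschitz in its parameter, it follows that $R_n(\tau-\theta_0)\geq ns/8\geq\sqrt n\,t/8$. By \eqref{eq.scales} and \eqref{eq.trigger},
\[
R_n(\tau-j\eta_n)\geq(\sqrt n/8-C)t.
\]
The definition of $\tilde\alpha_{n,j}$ yields
\[
a_n(1-\tau)-\alpha_{n,j}(\tau)\geq\min\big\{a_n(1-\tau),(R_n-a_n)(\tau-j\eta_n)\big\}.
\]
Since $R_n-a_n\geq R_n/2$, the previous estimate and \eqref{eq.tall} show that the right-hand side exceeds $3Bt$ for small $t$. Hence, the index $i$ in \eqref{eq.index} differs from $j$, and $G(x)\geq\frac12$. This proves \eqref{eq.claim}, and with it Theorem \ref{thm.example}.
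\end{proof}

\end{document}
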